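# Paired Causal Features under Gaussian Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment and an outcome are both unstructured, Wibisono and Wang (2026a) learn a bounded score of each by maximizing their expected conditional covariance given the confounders. The resulting MIF–MCF pair is interpreted by comparing high- and low-scoring examples. If the causal effect is linear, is the learned pair simple? We study this question in the Gaussian model and find a phase transition. For a scalar effect, the answer depends on the correlations of the treatment with the outcome and with a matched negative-control outcome. If both are at most 1/2 in magnitude, every optimal score is a median split. If both exceed 1/2, every optimal score changes sign infinitely often. We determine the exact boundary, a parabola, for local optimality at every effect size and for global optimality at small effect sizes. For vector treatments and outcomes, we prove that all optimal scores are half-spaces when the correlations are below a constant independent of dimension. The positive results extend the balanced case of Borell's noise-stability theorem to a difference of two Gaussian laws.

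## 1 Introduction

A learned causal feature is useful only if its shape reflects the effect. Suppose an AI system suggests text to a clinician, who then writes a note. Wibisono and Wang (2026a) score the suggestion $A$ by a *maximally influential feature* (MIF) $f$ and the note $Y$ by a *maximally contrasting feature* (MCF) $g$. Given covariates $X$, these bounded scores maximize

$$\mathcal J(f,g)=\mathbb E\big[\operatorname{Cov}\{f(A),g(Y)\mid X\}\big].$$

If more formal suggestions make notes linearly more formal, one expects both scores to threshold formality. Their stylized experiment, in which the covariate does not affect the treatment, agrees with this expectation. Their theory describes the best $f$ for a fixed $g$ and the best $g$ for a fixed $f$. It does not determine the joint maximizer.

**A linear example.** Let $X,U,V$ be independent standard normals, and set

$$A=sX+U,\qquad Y(a)=\beta a+sX+V.$$

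The effect is linear, it is the same for all units, and $X$ accounts for all confounding. For every sufficiently small $\beta\ne0$, our results give two regimes.

- If $|s|<1$, each optimal score splits its variable at the median.
- If $|s|>1$, each optimal score alternates between its extreme values infinitely many times.

The transition occurs when the confounder explains half of the variance. It is a property of the population target and persists under exact adjustment.

**Why adjustment changes the shape.** The objective rewards agreement between $f(A)$ and $g(Y)$ and penalizes agreement with the outcome of a matched unit. Under strong confounding, a single threshold also agrees well with matched outcomes. Finer partitions reduce that penalty.

**Contributions.**

1. We prove that median splits are the only maximizers up to correlation $1/2$, and that this constant is sharp.
2. We locate the exact boundary of local optimality and show that all maximizers beyond it oscillate infinitely often. For small effects, the boundary is also exact for global optimality.
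3. We show that monotone scores attain a vanishing fraction of the optimum under strong confounding.
4. We identify all maximizers for weakly correlated vectors in every dimension.

### 1.1 Related work

**Learned causal features.** Wibisono and Wang (2026b) introduce the MIF for scalar outcomes. Wibisono and Wang (2026a) introduce the paired problem. They also solve a Gaussian example with a binary treatment, where the MCF is a linear discriminant. That example is a pointwise optimization, whereas the paired problem is bilinear.

**Maximal correlation.** Linear functions maximize the correlation of a Gaussian pair (Lancaster, 1957). Conditional maximal correlation (Huang, 2010) likewise reduces to partial correlation in the Gaussian case (Yu, 2018). There the scores have normalized variance and may depend on $X$. Here they are bounded and shared across strata.

**Noise stability.** Without confounding, the problem is solved by Borell's (1985) inequality and its equality case (Mossel and Neeman, 2015). The closest extensions we know add a competing penalty. Barchiesi, Brancolini and Julin (2017) and Barchiesi and Julin (2018) penalize Gaussian perimeter by the barycenter. Heilman (2021) subtracts from noise stability a small multiple of one squared integral. Our objective subtracts a second noise stability at full weight, and the two terms can nearly cancel. Lu (2026) finds phase transitions of a different kind, for partitions into many cells.

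**Proof ideas.** Testing a half-line by changing a remote tail is an idea of Eldan (2015), also used by Heilman (2021). Iterating a first-order condition at small correlation appears in Heilman (2014). Braverman et al. (2013) study best responses for another signed Gaussian kernel.

### 1.2 Organization of the paper

Section 2 sets up the model and treats scalar effects. Section 3 treats vectors, and Section 4 discusses the results. All proofs are in the appendices.

## 2 The MIF–MCF pair for a scalar effect

### 2.1 Setup and the oracle problem

Let $(X,A,Y)$ be jointly Gaussian, with $(A,Y)$ nondegenerate given $X$. After affine changes of coordinates, $A$ and $Y$ each have the standard Gaussian law $\gamma$. Draw a negative-control outcome $Y^\dagger$ from the law of $Y$ given $X$, conditionally independently of $A$. Then

$$\mathcal J(f,g)=\mathbb E\{f(A)g(Y)\}-\mathbb E\{f(A)g(Y^\dagger)\}\tag{1}$$

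(Wibisono and Wang, 2026a, Section 3.2).

**The oracle class.** The original oracle problem ranges over all measurable $f\in[\epsilon,1-\epsilon]$ and $g\in[0,1]$. Adding a constant to either score leaves $\mathcal J$ unchanged, so we rescale both to $[-1,1]$. We identify scores that agree almost everywhere. Local optimality refers to the $L^1(\gamma)$ distance.

**Two correlations.** For scalar $A$ and $Y$, the objective depends only on

$$\rho=\mathbb E(AY),\qquad r=\mathbb E(AY^\dagger).$$

Here $r$ is the correlation carried by the covariates. The difference $\rho-r=\operatorname{Cov}(A,Y\mid X)$ is proportional to the causal slope in an unconfounded linear model. We assume $\rho\ne r$ and write

$$\rho_+=\max(|\rho|,|r|),\qquad \rho_-=\min(|\rho|,|r|).$$

Let $h(x)=\operatorname{sgn}(x)$. The two *median splits* are the pairs $\pm(h,\operatorname{sgn}(\rho-r)h)$. A *cut* of a score is a point where it changes sign.

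### 2.2 When the median split is optimal

**Proposition 1 (Optimality of the median split).** *If $\rho_+\le1/2$ or $\rho r\le0$, the median splits are the only maximizers of $\mathcal J$. The maximum is $\frac2\pi|\arcsin\rho-\arcsin r|$. Moreover, for $0\le r<\rho\le1/2$, every score $f$ satisfies*

$$\mathcal J(f,f)+\mathcal J(hf,hf)\le\mathcal J(h,h).\tag{2}$$

The proof is in Appendix B. The case $\rho r\le0$ follows from Borell's theorem. When $\rho r>0$, that theorem bounds the subtracted term in the wrong direction. We instead split the score at the origin and write the deficit of each half as an integral of nonnegative terms.

### 2.3 The phase boundary

Take $0<r<\rho$ and reverse both median splits above a large level $M$. On the exponential scale, the gain and the loss are

$$\mathbb P(A>M,Y>M)\approx e^{-M^2/(1+\rho)},\qquad \mathbb P(A>M,Y^\dagger<0)\approx e^{-M^2/\{2(1-r^2)\}}.$$

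The exponents agree on the parabola $\rho+2r^2=1$.

**Proposition 2 (Infinitely many cuts).** *Suppose $\rho r>0$ and $\rho_++2\rho_-^2>1$. Then the median splits are not local maximizers. In every global maximizer, both scores are $\pm1$-valued and have infinitely many cuts in each tail.*

The proof is in Appendix C. The hypothesis holds whenever both correlations exceed $1/2$, so the constant in Proposition 1 cannot be increased. The next result shows that no small perturbation improves on the median splits before the parabola is crossed.

**Proposition 3 (Exactness of the boundary).** *Suppose $\rho r>0$ and $\rho_++2\rho_-^2\le1$. Then the median splits are strict local maximizers. There is an absolute constant $\rho_0>1/2$ such that, if also $\rho_+\le\rho_0$, they are the only global maximizers.*

The proof is in Appendix D. The hypothesis forces $\rho_-<1/2$. Propositions 1–3 therefore cover every model with $0<|\rho-r|\le\rho_0-1/2$. For such effects, **an optimal score has either one cut or infinitely many, and it has infinitely many exactly when $\rho r>0$ and $\rho_++2\rho_-^2>1$.**

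### 2.4 Strong confounding

Cuts in remote tails could be invisible in data. To discount them, define

$$N(f)=\frac12\int e^{-x^2/2}\,|df|(x).$$

For a $\pm1$-valued score with cuts $x_i$, this is $\sum_i e^{-x_i^2/2}$. Every monotone score has $N(f)\le1$.

**Proposition 4 (Loss from simple scores).** *If $\rho r>0$ and $f$ has locally bounded variation, then every score $g$ satisfies*

$$\frac{\mathcal J(f,g)}{\max\mathcal J}\le\frac{8e}{\pi}\,N(f)\sqrt{1-\rho_-}.$$

The proof is in Appendix E. As $\rho_-\to1$, monotone scores attain a vanishing share of the optimum. Any score that attains a fixed share needs a weighted number of cuts of order at least $(1-\rho_-)^{-1/2}$.

The loss is already visible at moderate correlation. By (4) below, as $\rho\downarrow r$, the value of $f=g=\operatorname{sgn}(x^2-c)$ relative to the median split tends to

$$2\big\{e^{-c/(1+r)}-e^{-c/(1-r)}\big\}.$$

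At $r=3/4$ and $c=1/2$ this is about $1.23$, although $f(A)$ is uncorrelated with $A$.

**Remark 1 (Irrelevant coordinates).** Append a block $(X',A',Y')$ that is independent of the scalar model and satisfies $A'\perp Y'\mid X'$. It need not be Gaussian. The pair $(A',Y')$ has the same law in both terms of (1), so the enlarged objective is $\mathbb E\,\mathcal J\{f(\cdot,A'),g(\cdot,Y')\}$. Almost every pair of sections of a maximizer is therefore a scalar maximizer, and the same transition occurs.

## 3 When treatments and outcomes are vectors

For vectors, put $R=\mathbb E(AY^\top)$ and $S=\mathbb E(AY^{\dagger\top})$. These matrices need not share singular vectors. Write $h_a(x)=\operatorname{sgn}(a^\top x)$, and let $\|\cdot\|$ denote the operator norm.

**Proposition 5 (Half-spaces in every dimension).** *There is an absolute constant $c_0>0$ with the following property in all dimensions. If $R\ne S$ and $\|R\|,\|S\|\le c_0$, then*

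$$\max\mathcal J=\frac2\pi\max_{|a|=|b|=1}\big\{\arcsin(a^\top Rb)-\arcsin(a^\top Sb)\big\}.$$

*The maximizers are exactly the pairs $(h_a,h_b)$ for which $(a,b)$ attains the maximum on the right.*

The proof is in Appendix F. It needs neither a gap between singular values nor a lower bound on $\|R-S\|$. Proposition 2 shows that $c_0$ cannot exceed $1/2$.

## 4 Discussion

The shape of a global MIF–MCF pair reflects the strength of confounding as well as the effect. Alternating bands of high and low scores are therefore not evidence of a nonlinear response. In the scalar Gaussian model, a remedy is to score the residuals $A-\mathbb E(A\mid X)$ and $Y-\mathbb E(Y\mid X)$. This makes $r=0$, so Proposition 1 applies at every level of confounding.

Our results concern the population oracle, and the constants $\rho_0$ and $c_0$ are not evaluated. Two questions remain open. We conjecture that median splits are globally optimal throughout $\rho_++2\rho_-^2\le1$. For $\rho r>0$ and $\rho_+>\rho_0$, we have proved only local optimality. We also do not know whether Proposition 5 holds with $c_0=1/2$.

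---

# Supplementary Materials

## A Preliminaries

We use $x,y$ for values of $A,Y$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

**Existence and best responses.** In any dimension, let $T_Rg(x)=\mathbb E\{g(Y)\mid A=x\}$. Define $T_S$ in the same way from $Y^\dagger$, and put $K=T_R-T_S$. Then $\mathcal J(f,g)=\int f\,Kg\,d\gamma$.

If scores $g_n$ converge weak-* to $g$, then $Kg_n\to Kg$ pointwise and boundedly. Hence $\mathcal J$ is jointly weak-* sequentially continuous, and its maximum is attained. Sheppard's formula gives

$$\mathcal J(h_a,h_b)=\tfrac2\pi\{\arcsin(a^\top Rb)-\arcsin(a^\top Sb)\},\tag{3}$$

so the maximum is positive when $R\neq S$. At a maximizer, $Kg$ is therefore a nonzero real-analytic function, and its zero set is null. Thus $f=\operatorname{sgn}Kg$, and similarly $g=\operatorname{sgn}K^*f$. In one dimension, the cuts are locally finite.

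**Scalar reductions.** Replacing $g$ by $-g$ exchanges $\rho$ and $r$. Replacing $g(y)$ by $g(-y)$ changes both signs. When $\rho r>0$, we may therefore assume $0<r<\rho$.

For $0\le r<\rho$, expansion in orthonormal Hermite polynomials gives

$$\mathcal J(f,g)=\sum_{j\ge1}(\rho^j-r^j)\hat f_j\hat g_j.$$

This form is positive definite modulo constants, and

$$2\mathcal J(f,g)=\mathcal J(f,f)+\mathcal J(g,g)-\mathcal J(f-g,f-g).$$

At a maximizer, $f-g$ must be constant. Then $Kf=Kg$, and so $f=g$.

**The infinitesimal form.** Let $P_t$ and $\varphi_t$ be the law and density of a standard normal pair with correlation $t$. Direct differentiation gives the classical identity

$$\partial_t\varphi_t=\partial_x\partial_y\varphi_t=\varphi_t\left\{\frac{t}{1-t^2}+\frac{(x-ty)(y-tx)}{(1-t^2)^2}\right\}.\tag{4}$$

Define

$$Q_t(f)=\iint\partial_t\varphi_t(x,y)f(x)f(y)\,dx\,dy=\sum_{j\ge1}jt^{j-1}\hat f_j^{\,2}.$$

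Write $\operatorname{avg}$ for the average over $t\in[r,\rho]$, read as evaluation at $r$ when $r=\rho$. Put $k=\operatorname{avg}\partial_t\varphi_t$ and $Q=\operatorname{avg}Q_t$. Then $\mathcal J(f,f)=(\rho-r)Q(f)$.

## B Proof of Proposition 1: Optimality of the median split

**Lemma 1.** *Let $0<x_1<\dots<x_n$ and $\mu=\delta_0+2\sum_i(-1)^i\delta_{x_i}$. For $0\le b\le1$, the kernel $G_b(x,y)=e^{-x^2-y^2+bxy}$ satisfies $\iint G_b\,d\mu\,d\mu\le1$.*

*Proof.* First take $b=1$. We have $G_1(x,x)=G_1(0,x)=e^{-x^2}$ and $1+(-1)^j=-2\sum_{1\le i<j}(-1)^{i+j}$. Expanding the double integral gives

$$\iint G_1\,d\mu\,d\mu=1+8\sum_{i<j}(-1)^{i+j}\kappa(x_i,x_j),\tag{5}$$

where, for $0<x<y$,

$$\kappa(x,y)=e^{-y^2}\big(e^{x(y-x)}-1\big)=\int_x^y xe^{x(y-z)-y^2}\,dz.$$

The integrand vanishes at $x=0$ and as $y\to\infty$. Its negative mixed derivative in $x$ and $y$ is

$$\tau(x,z,y)=\{2(y-x)+x(2y-x)(y-z)\}\,e^{x(y-z)-y^2},$$

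which is nonnegative for $0<x<z<y$. Consequently,

$$\kappa(x,y)=\iiint_{0<u<x<z<y<v}\tau(u,z,v)\,du\,dz\,dv.$$

The sum in (5) therefore equals

$$\iiint_{0<u<z<v}\tau(u,z,v)\Big\{\sum_{x_i\in(u,z)}(-1)^i\Big\}\Big\{\sum_{x_j\in(z,v)}(-1)^j\Big\}\,du\,dz\,dv.$$

An alternating block of signs sums to zero if its length is even. Otherwise, its sum equals the common sign of its two end terms. For almost every $z$ the two blocks are adjacent, so their product is $0$ or $-1$. This proves the case $b=1$.

For $0<b<1$, let $Z>0$ be random with $\mathbb P(Z>x)=e^{-(1-b)x^2}$. For $x,y\ge0$,

$$G_b(x,y)=G_1(\sqrt b\,x,\sqrt b\,y)\,\mathbb P(Z>x)\,\mathbb P(Z>y).$$

Thus the $G_b$-form of $\mu$ equals the $G_1$-form of an average of measures, each obtained by restricting $\mu$ to $[0,Z)$ and dilating it. Each of these measures has the form in the lemma. Since $G_1$ is positive semidefinite, Jensen's inequality gives the bound. The case $b=0$ follows by continuity. ∎

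**Correlations of the same sign.** Fix $0\le t\le1/2$. We claim that every score $u$ supported on $(0,\infty)$ satisfies

$$Q_t(u)\le\varphi_t(0,0).\tag{6}$$

By weak-* density and continuity, it suffices to treat $u$ that is $\pm1$-valued on $(0,\infty)$ with finitely many cuts. We may assume $u(0+)=1$. By (4) and integration by parts, $Q_t(u)=\iint\varphi_t\,du\,du$, where $du$ has the form in Lemma 1. Rescaling the variables by $\sqrt{2(1-t^2)}$ turns $\varphi_t/\varphi_t(0,0)$ into $G_{2t}$. This proves (6). By reflection, (6) also holds on the negative half-line.

Split $f=f_++f_-$ into its restrictions to the two half-lines. Since $hf=f_+-f_-$,

$$Q_t(f)+Q_t(hf)=2Q_t(f_+)+2Q_t(f_-)\le4\varphi_t(0,0)=Q_t(h).\tag{7}$$

Integrating over $t$ proves (2).

Now let $0\le r\le\rho\le1/2$ with $\rho>0$. If $Q(f)\ge Q(h)$, then (7) gives $Q(hf)=0$. Hence $hf$ is constant, and the constant must be $\pm1$. Thus

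$$Q(f)\ge Q(h)\quad\Longrightarrow\quad f=\pm h.\tag{8}$$

Together with Appendix A, this identifies all maximizers.

**Correlations of opposite signs.** By the symmetries, assume $r\le0<\rho$. A maximizer consists of nonconstant $\pm1$-valued scores. With $\tilde g(y)=-g(-y)$,

$$\mathcal J(f,g)=\operatorname{Cov}_{P_\rho}(f,g)+\operatorname{Cov}_{P_{|r|}}(f,\tilde g).$$

For $0<t<1$ and prescribed Gaussian measures in $(0,1)$, the probability $P_t(E\times F)$ is maximized exactly by half-lines pointing in the same direction (Borell, 1985; Mossel and Neeman, 2015). If their endpoints are $x_0$ and $y_0$, the covariance of the corresponding signs is

$$4\int_0^t\varphi_s(x_0,y_0)\,ds\le\tfrac2\pi\arcsin t,$$

with equality only for $x_0=y_0=0$. The pairs $\pm(h,h)$ maximize both covariances, and only these pairs maximize the first. ∎

## C Proof of Proposition 2: Infinitely many cuts

Assume $0<r<\rho$ and $\rho+2r^2>1$. Let $f$ be $\pm1$-valued and constant on $(x_0,\infty)$. After a sign change, $f=1-2\cdot\mathbf 1_F$ with $F\subset(-\infty,x_0]$. For $M>x_0$, put $E=(M,\infty)$ and $f_M=f-2\cdot\mathbf 1_E$. Since $\mathcal J$ annihilates constants,

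$$\begin{aligned}\tfrac14\{\mathcal J(f_M,f_M)-\mathcal J(f,f)\}&=\mathcal J(\mathbf 1_E,\mathbf 1_E)+2\mathcal J(\mathbf 1_E,\mathbf 1_F)\\&\ge P_\rho(E\times E)-P_r(E\times E)-2P_r(E\times F).\end{aligned}$$

Integrating the density over $[M,M+1]^2$ gives

$$P_\rho(E\times E)\ge e^{-M^2/(1+\rho)-O(M)}.$$

Gaussian tail bounds for $x+y$ and for $x-ry$ give

$$P_r(E\times E)\le e^{-M^2/(1+r)},\qquad P_r(E\times F)\le e^{-(M-rx_0)^2/\{2(1-r^2)\}}$$

for large $M$. By assumption, $1+\rho$ exceeds both $1+r$ and $2(1-r^2)$. The first probability therefore dominates, and $f_M$ strictly improves on $f$ for all large $M$.

Since $f_M\to f$ in $L^1(\gamma)$, taking $f=h$ shows that the median splits are not local maximizers. A global maximizer has the form $(f,f)$ with $f$ being $\pm1$-valued. By the argument above and its reflection, $f$ is not eventually constant in either tail. ∎

## D Proof of Proposition 3: Exactness of the boundary

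The global statement needs a local estimate that is uniform as $\rho-r\to0$.

**Lemma 2.** *For each $\bar\rho\in(0,1)$ there is $\varepsilon>0$ with the following property. If $0\le r<\rho\le\bar\rho$, $\rho+2r^2\le1$, and a score $f$ satisfies $0<\|f-h\|_{L^1(\gamma)}<\varepsilon$, then $Q(f)<Q(h)$.*

*Proof.* All constants depend only on $\bar\rho$. Write $f=h(1-2w)$ with $0\le w\le1$. For $x\ge0$, let

$$d(x)=\int_0^\infty k(x,y)\,dy=x\varphi(x)\operatorname{avg}\frac{\varphi(xt/\sqrt{1-t^2})}{(1-t^2)^{3/2}}.$$

Since $\int k(x,y)\,dy=0$ and $k(-x,-y)=k(x,y)$,

$$\frac{Q(h)-Q(f)}4=2\int w(x)d(|x|)\,dx-\iint k(x,y)h(x)h(y)w(x)w(y)\,dx\,dy.\tag{9}$$

We treat a central square, two tail squares, and the remaining pairs.

**Step 1: the center.** For a small $\eta>0$, put

$$m_\pm=\int_0^\eta w(\pm x)\,dx,\qquad I_0=\int_{-\eta}^\eta|x|w(x)\,dx.$$

Since $0\le w\le1$, we have $m_+^2+m_-^2\le2I_0$. The double integral in (9) over $[-\eta,\eta]^2$ is at most

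$$k(0,0)(m_+-m_-)^2+C\eta(m_++m_-)^2\le\{2k(0,0)+4C\eta\}I_0.$$

The linear term over $[-\eta,\eta]$ is at least $\{2d'(0)-C\eta\}I_0$. By (4),

$$d'(0)-k(0,0)=\operatorname{avg}\frac{1-t}{2\pi(1-t^2)^{3/2}}\ge\frac{1-\bar\rho}{2\pi}.$$

Fix $\eta$ small enough that the net central contribution is at least $cI_0$.

**Step 2: the tails.** We show that there are constants $M>\eta$ and $\lambda\in(0,1)$ such that

$$d(x)-\int_x^\infty k^+(x,y)\,dy\ge ce^{-\lambda x^2}\qquad(x\ge M),\tag{10}$$

where $k^\pm$ are the positive and negative parts of $k$. Set

$$\alpha_0=\arcsin r,\qquad\alpha_1=\arcsin\rho,\qquad\bar\alpha=\frac{\alpha_0+\alpha_1}2,\qquad\alpha_i^*=\frac\pi4-\frac{\alpha_i}2.$$

The condition $\rho+2r^2\le1$ is equivalent to $\alpha_0\le\alpha_1^*$. It implies $\bar\alpha\le\alpha_0^*$ and $4\bar\alpha\le\pi/2+\arcsin\bar\rho<\pi$. We can therefore fix $\delta>0$, depending only on $\bar\rho$, such that

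$$2\delta\le1/\bar\rho-1,\qquad\tan\bar\alpha+\delta\le1-\delta.$$

Under correlation $\sin\alpha_i$, the conditional probabilities of $y>0$ and of $y>x$, given $x$, are $\Phi(x\tan\alpha_i)$ and $1-\Phi(x\tan\alpha_i^*)$. With $b_x(\alpha)=x\sec^2\alpha\,\varphi(x\tan\alpha)$, it follows that

$$d(x)-\int_x^\infty k\,dy=\frac{\varphi(x)}{\rho-r}\left\{\int_{\alpha_0}^{\alpha_1}b_x-\int_{\alpha_1^*}^{\alpha_0^*}b_x\right\}.$$

For $x\ge\sqrt2$, the function $b_x$ is decreasing on $[0,\pi/2)$. The second interval has half the length of the first and starts no earlier. The expression in braces is thus at least $\int_{\bar\alpha}^{\alpha_1}b_x$. The part of $[\bar\alpha,\alpha_1]$ on which $\tan\alpha\le\tan\bar\alpha+\delta$ has length at least $c(\rho-r)$. Hence

$$d(x)-\int_x^\infty k\,dy\ge c\,\varphi(x)\,\varphi\{(\tan\bar\alpha+\delta)x\}.\tag{11}$$

By (4), $k(x,y)\ge0$ for $x\le y\le x/\bar\rho$. For all $x$ and $y$, the inequality $1-e^{-s}\le s$ gives

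$$k^-\le\varphi_r\frac{|\log\varphi_r-\log\varphi_\rho|}{\rho-r}\le C(1+x^2+y^2)\varphi_r.$$

Integrating over $y\ge x/\bar\rho$ yields

$$\int_x^\infty k^-\,dy\le Cx^2\varphi(x)\varphi(\theta x),\qquad\theta=\frac{1/\bar\rho-r}{\sqrt{1-r^2}}\ge\tan\alpha_0^*+2\delta.$$

Since $\theta\ge\tan\bar\alpha+2\delta$, this is at most half the right side of (11) once $x$ exceeds a constant $M$. As $k^+=k+k^-$, (10) follows with $\lambda=\{1+(1-\delta)^2\}/2$.

By symmetry of $k$ and $w\le1$, the double integral in (9) over $(M,\infty)^2$ is at most

$$2\int_M^\infty w(x)\int_x^\infty k^+(x,y)\,dy\,dx.$$

The left tail is identical, and $d\ge c$ on $[\eta,M]$. The linear term in (9), minus the contributions of the three squares, is therefore at least

$$c(I_0+I_1),\qquad I_1=\int_{|x|>\eta}w(x)e^{-\lambda x^2}\,dx.$$

**Step 3: the remaining pairs.** Each remaining pair has $\max(|x|,|y|)>\eta$. It also has either $xy\le0$ or $\min(|x|,|y|)\le M$. In both cases $\varphi_t(x,y)\le C\varphi(x)\varphi(y)$.

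Fix $\nu\in(\lambda/2,1/2)$. By (4), $|k|\le Ce^{-\nu x^2-\nu y^2}$ on these pairs. Cauchy–Schwarz gives

$$\int_{|x|>\eta}we^{-\nu x^2}\,dx\le\sqrt{\zeta I_1},\qquad\zeta=\int we^{-(2\nu-\lambda)x^2}\,dx\le C.$$

Also $\int_{-\eta}^\eta w\le2\sqrt{I_0}$. The remaining pairs thus contribute at most $C\sqrt\zeta\,(I_0+I_1)$ in absolute value.

Because $0\le w\le1$, we have $\zeta\to0$ uniformly as $\|w\|_{L^1(\gamma)}\to0$. Hence (9) is positive when $\varepsilon$ is small. ∎

**Local optimality.** Apply Lemma 2 to both scores and use $2\mathcal J(f,g)\le\mathcal J(f,f)+\mathcal J(g,g)$.

**Global optimality.** Suppose no $\rho_0$ exists. By Proposition 1, there are then parameters $0<r_n<\rho_n$ with $\rho_n\to1/2$ and $\rho_n+2r_n^2\le1$, and maximizers $(f_n,f_n)$ with $f_n\ne\pm h$. Pass to a subsequence along which $r_n\to r\in[0,1/2]$ and $f_n\to f$ weak-*.

The averaged kernels converge in $L^1(\mathbb R^2)$ to the kernel for the interval $[r,1/2]$. For this limiting kernel, $Q(f)\ge Q(h)$. By (8), $f=\pm h$, and we may assume $f=h$. Then

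$$\|f_n-h\|_{L^1(\gamma)}=1-\int f_nh\,d\gamma\longrightarrow0.$$

This contradicts Lemma 2 with $\bar\rho=3/4$. ∎

## E Proof of Proposition 4: Loss from simple scores

Assume $0<r<\rho$. Use (4), integrate by parts in $x$, and note that

$$\int|\partial_y\varphi_t(x,y)|\,dy=\frac{e^{-x^2/2}}{\pi\sqrt{1-t^2}}.$$

This gives

$$\mathcal J(f,g)\le\frac2\pi N(f)\int_r^\rho\frac{dt}{\sqrt{1-t^2}}\le\frac{4N(f)(\rho-r)}{\pi\sqrt{1-r}}.$$

For a lower bound on the maximum, take both scores equal to $\cos(\omega x+\vartheta)$ with $\omega^2=1/(1-r)$. Averaging over a uniform phase $\vartheta$ gives

$$\max\mathcal J\ge\tfrac12\big\{e^{-\omega^2(1-\rho)}-e^{-\omega^2(1-r)}\big\}\ge\frac{\rho-r}{2e(1-r)}.$$

Dividing the two bounds proves the claim. ∎

## F Proof of Proposition 5: Half-spaces in every dimension

We show that a best response contracts a suitable distance to the half-spaces. Function norms are taken under $\gamma$, and every $C$ is an absolute constant.

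Let $\Pi_j$ project onto Hermite degree $j$. We use three standard facts (see Janson, 1997):

- On degree $j$, the operator $T_R$ acts as the symmetric tensor power $R^{\otimes j}$.
- A polynomial $P$ of degree at most $j$ satisfies $\|P\|_8\le7^{j/2}\|P\|_2$.
- For a unit vector $u$, it also satisfies $\|\partial_uP\|_2\le\sqrt j\,\|P\|_2$.

Write $T_{1/2}=\sum_j2^{-j}\Pi_j$. For a score $f$ with nonzero barycenter $\bar f=\int xf\,d\gamma$, put $a=\bar f/|\bar f|$ and define

$$m(f)=\sqrt{2/\pi}-|\bar f|=\min_{|u|=1}\int|f-h_u|\,|u^\top x|\,d\gamma,\qquad z(f)=\|T_{1/2}(f-h_a)\|_2.$$

Then $z(f)\le2$, and $m(f)=0$ exactly when $f=h_a$.

**Lemma 3.** *Let $f=\operatorname{sgn}\{u^\top x+V(x)\}$, where $|u|=1$, $V$ is $C^1$, and $\bar f\ne0$. Put $\sigma=\|V\|_4+\|\partial_uV\|_4$. Then $m(f)\le C\sigma^2$ and $z(f)\le C\sigma$.*

*Proof.* Use coordinates $x=(s,x')$ with $s=u^\top x$. Let

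$$H(x')^4=\int\{V^4+(\partial_sV)^4\}\,\varphi(s)\,ds,$$

so that $\|H\|_2\le\sigma$. On the unit interval that starts at $s$ and extends toward the origin, the Gaussian density is at least $e^{-1/2}\varphi(s)$. The one-dimensional Sobolev inequality on this interval gives $|V(s,x')|\le CH(x')e^{s^2/8}$.

Thus $f\ne h_u$ only where $|s|\le CHe^{s^2/8}$. For $|s|\le1$, this forces $|s|\le CH$. For $|s|>1$, the indicator of disagreement is bounded both by $CHe^{s^2/8}$ and by its square. Consequently,

$$\int|f-h_u|\,|s|\,\varphi(s)\,ds\le CH^2,\qquad\int|f-h_u|\,e^{s^2/10}\varphi(s)\,ds\le CH.$$

Integrating the first bound over $x'$ gives $m(f)\le C\sigma^2$.

By Mehler's formula, the kernel of the one-dimensional $T_{1/2}$ relative to $\gamma$, with one argument fixed at $s$, has $L^2$ norm $Ce^{s^2/10}$. Smoothing in $x'$ is an $L^2$ contraction. Minkowski's inequality and the second bound therefore give

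$$\|T_{1/2}(f-h_u)\|_2\le C\sigma.$$

The degree-one part of this estimate gives $|\bar f-\sqrt{2/\pi}\,u|\le C\sigma$, and hence $|a-u|\le C\sigma$. Finally,

$$\|T_{1/2}(h_a-h_u)\|_2^2=\tfrac4\pi\{\arcsin\tfrac14-\arcsin(\tfrac14a^\top u)\}\le C|a-u|^2.$$

The triangle inequality gives $z(f)\le C\sigma$. ∎

Now suppose $\|R\|,\|S\|\le c\le1/10$. Put $D=R-S$ and $\delta=\|D\|>0$. Telescoping the tensor powers gives $K\Pi_0=0$ and

$$\|K\Pi_j\|_{2\to2}\le jc^{j-1}\delta.\tag{12}$$

Let $(f,g)$ be a maximizer.

**Step 1: initial closeness.** Applying (3) to the leading singular vectors of $D$ gives $\mathcal J(f,g)\ge2\delta/\pi$. By (12), the degrees $j\ge2$ together contribute at most $2c\delta$. Thus

$$\bar f^\top D\bar g\ge(2/\pi-2c)\delta.$$

Both barycenters are therefore nonzero, and both have length at most $\sqrt{2/\pi}$. If $a$ and $b$ are their directions, it follows that

$$m(f),\,m(g)\le3c,\qquad|Db|,\,|D^\top a|\ge\delta/2.$$

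Define $\xi=m+cz$. Then $\xi(f),\xi(g)\le5c$.

**Step 2: the response to a half-space.** Let $\chi(v)=v/\sqrt{1-|v|^2}$, $p=\chi(Rb)$ and $q=\chi(Sb)$. The Jacobian of $\chi$ is symmetric and at least the identity, so $|p-q|\ge|Db|\ge\delta/2$. With $u=(p-q)/|p-q|$,

$$Kh_b(x)=2\Phi(p^\top x)-2\Phi(q^\top x)=|p-q|\,(u^\top x)\,W(x),$$

where

$$W(x)=2\int_0^1\varphi\{(q+s(p-q))^\top x\}\,ds>0.$$

Put $L=\max(|p^\top x|,|q^\top x|)$. Then $1/W\le Ce^{L^2/2}$ and $|\partial_u(1/W)|\le Ce^{L^2}$. Since $|p|,|q|\le1/9$, both functions have $L^8$ norm at most $C$.

**Step 3: contraction.** Let $U=K(g-h_b)$. By the choice of $b$,

$$\|\Pi_1(g-h_b)\|_2=m(g),\qquad\|\Pi_j(g-h_b)\|_2\le2^jz(g).$$

Combining these with (12) and the two polynomial bounds gives

$$\|U\|_8+\|\partial_uU\|_8\le C\delta\,m(g)+\delta z(g)\sum_{j\ge2}(1+\sqrt j)\,j\,(2\sqrt7)^jc^{j-1}\le C\delta\,\xi(g).$$

By Appendix A,

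$$f=\operatorname{sgn}Kg=\operatorname{sgn}(u^\top x+V),\qquad V=\frac{U}{|p-q|\,W}.$$

Hölder's inequality and Step 2 give $\|V\|_4+\|\partial_uV\|_4\le C\xi(g)$. Lemma 3 and Step 1 now yield

$$\xi(f)\le C\xi(g)^2+Cc\,\xi(g)\le C_1c\,\xi(g)$$

for an absolute constant $C_1$. Exchanging the roles of the two scores gives $\xi(g)\le C_1c\,\xi(f)$.

Take $c=c_0=\min\{1/10,\,1/(2C_1)\}$. Then $\xi(f)=\xi(g)=0$, so $f=h_a$ and $g=h_b$. Equation (3) gives the stated value and the full set of maximizers. ∎
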